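# Quasi-Polynomial Learning of Stable ReLU Recurrent Networks without Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent neural network (RNN) updates a hidden state by $h_t=\phi(Ah_{t-1}+Bu_t+d)$ and reveals a noisy scalar $y_t$. We ask whether its input-output map can be learned from one Gaussian-input trajectory when nothing guarantees that the neurons are visible at the output. For ReLU activation and a known, well-conditioned $B$ of full row rank, we show that *every* stable network is learnable in quasi-polynomial time. Neurons may be saturated, far from the output, or unidentifiable. If $B$ is unknown, the same conclusion holds provided that the mean pre-activations are bounded. The best general guarantee we know of is exponential in the inverse accuracy. Our proof uses stability to turn a passive trajectory into simulated interventions, and to keep those interventions small while the hidden layers are removed one at a time. Under a standard cryptographic assumption, exponential dependence on a power of the system constants is unavoidable.

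## 1 Introduction

Finite-sample identification of nonlinear state equations is well developed when the state is observed. Sattar and Oymak [1], for instance, use the fact that a stable system forgets its past to replace one trajectory by nearly independent truncated ones. In most applications of RNNs, however, the state is hidden. Oymak [2] lists learning in this case as an open problem.

We study the system
$$h_t=\phi(Ah_{t-1}+Bu_t+d),\qquad y_t=c^\top h_t+\zeta_t,\tag{1.1}$$
where $\phi(x)=\max(x,0)$ acts entrywise, $h_t\in\mathbb R^n$ is hidden, $u_t\in\mathbb R^p$ is the input, and $\zeta_t$ is noise.

Moment methods recover the weights of some recurrent networks under rank conditions that expose every neuron at the output [3]. Such conditions fail if the output is a single neuron. They are also more than prediction requires: a dead neuron is harmless, and a neuron that is always on acts linearly. Without them, the best guarantee we know of comes from polynomial regression [4], which has degree of order $1/\varepsilon^2$ and takes time exponential in that degree. We reduce the exponent to a polylogarithm.

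**Contributions:**

- **Learning every stable network:** For known $B$ and fixed stability and conditioning constants, we reach error $\varepsilon$ in time $\exp(O(\log^3(p/\varepsilon)))$. Apart from stability and polynomial norm bounds, $A$, $c$ and $d$ are arbitrary.
- **Unknown input weights:** For unknown $B$ and bounded mean pre-activations, the time is $\exp(O(\log^4(p/\varepsilon)))$. We still need no observability condition, no rank condition on $A$, and no lower bound on any entry of $A$ or $c$.
- **Hardness:** Our exponents are polynomial in the stability and conditioning constants. A subpolynomial dependence would break subexponentially secure pseudorandom functions.

**Organization:** §2 sets up the problem. §3 simulates interventions from one trajectory, and §4 develops the tools for removing layers. §5 states the main results and §6 applies them. §7 discusses related work and §8 concludes. Appendix A contains the proofs.

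**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. We write $x[i]$ for the $i$th entry of $x$, $e_i$ for the $i$th basis vector, $b_i^\top$ for the $i$th row of $B$, and $B^+$ for its pseudoinverse. A *gate* is a diagonal matrix with entries in $[0,1]$. The absolute constant $C$ may change from line to line. Running times count real arithmetic operations.

## 2 Problem Setup

We observe $(u_t,y_t)_{t=1}^T$ from (1.1) with $h_0=0$. The inputs are i.i.d. $\mathcal N(0,I_p)$. The noise is i.i.d., centered, independent of the inputs, and has variance at most $\sigma^2$. A function $\hat f$ of $L$ inputs is an *$\varepsilon$-predictor* if, on a fresh trajectory,
$$\|\hat f(u_t,\dots,u_{t-L+1})-c^\top h_t\|_{L^2}\le\varepsilon\qquad\text{for all }t\ge L.$$

### 2.1 Assumptions on the System and the Inputs

We use the notion of stability from [1].

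**Assumption 1 (Stability).** There are $C_\rho\ge1$ and $\rho\in(0,1)$ such that, for every input sequence, the state $h_t(a)$ started from any $a\in\mathbb R^n$ satisfies $\|h_t(a)-h_t(0)\|\le C_\rho\rho^t\|a\|$.

**Assumption 2 (Full excitation).** We have $n\le p$, and the $n$ singular values of $B$ lie in $[1,\kappa]$.

Since $\phi$ is homogeneous, the lower limit $1$ is only a normalization. The next assumption is used only when $B$ is unknown.

**Assumption 3 (Bounded means).** For some $M\ge1$ and all $t$, every entry of $\mathbb E[Ah_{t-1}+d]$ has magnitude at most $M$.

Set $\Gamma=C_\rho/(1-\rho)$ and $\nu=\kappa\Gamma$, and let $\delta$ be the failure probability. We collect all sizes in one number
$$N\ge\max\{N_0,\ p,\ \kappa,\ \Gamma,\ \|c\|,\ \|d\|,\ \sigma,\ 1/\varepsilon,\ 1/\delta\},$$
where $N_0$ is a large absolute constant. Under Assumption 3 we also require $N\ge M$. The learner knows these bounds. Throughout, $L=\lceil C\log N/(1-\rho)\rceil$ for a large enough $C$.

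### 2.2 Unrolling Machinery

Unroll (1.1) for $H>L$ steps from the zero state, and number the *levels* backward in time, so that level $1$ produces the output. A *plan* $v=(v^1,\dots,v^L)$ adds deterministic vectors to the inputs of the first $L$ levels. Its *energy* is $\sum_k\|v^k\|^2$. With $h^{H+1}=0$ and $v^k=0$ for $k>L$, define
$$m^k(v)=Ah^{k+1}(v)+d,\qquad g^k(v)=m^k(v)+B(u^k+v^k),\qquad h^k(v)=\phi(g^k(v)).$$
The mean $\mu^k(v)=\mathbb E\,m^k(v)$ depends only on $v^{k+1},\dots,v^L$. We omit the argument when $v=0$. A *gated network* is obtained by replacing some of the scalar activations by the identity or by zero.

**Lemma 2.1 (Consequences of stability).** *Under Assumptions 1 and 2:*

*(a) $\|S_jA\cdots S_1A\|\le C_\rho\rho^j$ for all gates $S_1,\dots,S_j$.*

*(b) Adding vectors $a^j$ to the inputs changes $m^k$ by at most $C_\rho\sum_{j>k}\rho^{j-k}\|Ba^j\|$. Hence $m^k(v)$ and $g^k(v)$ are $\nu$-Lipschitz in the Gaussian inputs, for every plan $v$.*

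*(c) In any gated network, a change of the initial state shrinks by the factor $C_\rho\rho^j$ after $j$ steps. For $q\in\{2,4\}$, if the initial state has $L^q$ norm at most $N^C$, then so do all states (with a larger $C$).*

## 3 Learning from a Single Trajectory

The learner cannot apply a plan, but it can reweight Gaussian inputs to imitate one. The truncation argument of [1, 2] makes this work on a single trajectory.

**Theorem 3.1 (Simulated interventions).** *Suppose Assumptions 1 and 2 hold. Let $\mathcal E,J\ge1$, $\eta\in(0,1)$, and $H=L+\lceil C\Gamma\log(NJ/\eta)\rceil$. A trajectory of length $N^CHe^{3\mathcal E}J^3/\eta^2$ suffices to estimate $\mathbb E[c^\top h^1(v)]$ within $\eta$ for each of $J$ adaptively chosen plans of energy at most $\mathcal E$, with overall probability at least $1-\delta/2$.*

We can therefore afford plans of polylogarithmic energy.

## 4 Accurate Peeling of Hidden Layers

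By pushing a neuron once far above its kink and once far below, we can measure its mean pre-activation. That pre-activation is a linear readout of the next level, so the step can be repeated.

The difficulty is that a push at one level displaces the neurons closer to the output, which then need larger pushes. If the pushes grow geometrically over $L$ levels, the energy is polynomial in $N$ and the cost is exponential. We avoid this by allowing a large push only when it moves a neuron *back toward its undisturbed mean*.

**Definition 4.1 (Restoring plans).** A plan $v$ is *$r$-restoring* if for each level $k$ there are a neuron $i$ and $\theta\in[0,1]$ with
$$\big\|Bv^k-\theta\,(\mu^k(0)[i]-\mu^k(v)[i])\,e_i\big\|\le r .$$

**Theorem 4.2 (Restoring plans are small).** *Under Assumptions 1 and 2, every $r$-restoring plan satisfies, at every level,*
$$\|\mu^k(v)-\mu^k(0)\|\le\Gamma(r+2\nu),\qquad\|Bv^k\|\le r+\Gamma(r+2\nu).$$

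**Proof sketch:** Up to a fluctuation of order $\nu$, a restoring push multiplies one coordinate of the disturbance by $1-\theta$. It thus acts as an additional gate, and Lemma 2.1(a) holds for all gates. ∎

The learner does not know the means. The next two routines produce restoring pushes from local slopes alone. Fix a step size $R\ge\nu$ and put $\omega=2\nu e^{-R^2/(4\nu^2)}$. The routines query a vector-valued function $G$ on the integers, with increments $\partial G(j)=G(j+1)-G(j)$. They are given a tolerance $\eta$, and UP is also given a vector $\hat w$.

- **DOWN:** Try $j=0,-1,\dots$ until $\|\partial G(j-1)\|\le8\eta$. Return $G(0)-G(j)$.
- **UP:** Try $j=0,1,\dots$ until $\|\partial G(j)-R\hat w\|\le6\eta$. Return $G(0)-G(j)+jR\hat w$.

**Lemma 4.3 (Walks).** *Let $g$ be a real $\nu$-Lipschitz function of a standard Gaussian vector, with mean $xR$, and let $\|w\|\omega\le\eta$. Given $x_0\in\mathbb R$, let $I$ be the set of integers within distance $7$ of the segment between $0$ and $x_0-x$. Suppose that, for some vector $a$,*
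$$\|G(j)-a-w\,\mathbb E\phi(g+jR)\|\le\eta\qquad\text{for all }j\in I.$$

*(a) If $x_0<4$ or $R\|w\|\le6\eta$, then DOWN queries only points of $I$ and returns $w\,\mathbb E\phi(g)$ within $C(1+|x|)\eta$.*

*(b) If $x_0>-4$ and $R\|\hat w-w\|\le3\eta$, then UP queries only points of $I$ and returns $w\,\mathbb E\phi(-g)$ within $C(1+|x|)\eta$.*

The error is proportional to $\eta$ however small $w$ is. This matters because a loss such as $\eta\mapsto\sqrt\eta$ per level would again give exponential cost.

Peeling produces affine readouts $F_1(h)=c^\top h,\ F_2,\dots,F_{L+1}$, together with maps $\Psi_k$ that rebuild each readout from the next. The last lemma joins these into a predictor.

**Lemma 4.4 (Assembly).** *Suppose Assumptions 1 and 2 hold. Let $\phi_1,\dots,\phi_L$ be the activations of a gated network, and let $\Psi_k(x,u)$ be $N$-Lipschitz in $x$. Suppose that for all $h,u$ and $k\le L$,*
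$$\|\Psi_k(F_{k+1}(h),u)-F_k(\phi_k(Ah+Bu+d))\|\le\alpha_k(1+\|h\|+\|u\|),\tag{4.1}$$
$$\|F_k(\phi_k(g^k))-F_k(h^k)\|_{L^2}\le\alpha_k,\tag{4.2}$$
*and that $\|\hat x-\mathbb EF_{L+1}(h^{L+1})\|\le\alpha_{L+1}$. Then $\hat f=\Psi_1(\cdots\Psi_L(\hat x,u^L)\cdots,u^1)$ is a predictor with error at most $N^C\big(\rho^L+\sum_{k\le L+1}N^k\alpha_k\big)$.*

## 5 Main Results

### 5.1 Arbitrary Stable Networks

**Theorem 5.1 (Known input matrix).** *Suppose Assumptions 1 and 2 hold and $B$ is known. There is an algorithm with trajectory length and running time*
$$\exp\big(C\kappa^2\Gamma^6\log^3N\big)$$
*that returns an $\varepsilon$-predictor with probability at least $1-\delta$. The predictor is a feedforward network with at most $nL$ ReLUs and linear skip connections.*

**Proof sketch:** At each level, a few slopes classify every neuron as on, nonlinear or off. The next readout consists of the pre-activations of the nonlinear neurons and the combined contribution of the on neurons. Lemma 4.3 evaluates it using only restoring plans, which Theorems 4.2 and 3.1 make affordable. ∎

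The algorithm does not estimate $A$. Under these assumptions the weights need not be identifiable even from infinite data.

### 5.2 Unknown Input Weights

**Theorem 5.2 (Unknown input matrix).** *Suppose Assumptions 1–3 hold and all of $A,B,c,d$ are unknown. Then the conclusion of Theorem 5.1 holds with trajectory length and running time*
$$\exp\big((2\kappa\Gamma M)^C\log^4N\big).$$

**Proof sketch:** At each level we find push directions as approximate generalized eigenvectors of two derivative tensors. A grid search over the eigenvalue removes any need for a gap between large and small weights. These directions also move neurons that we have not found. We show that this leakage barely reaches the neurons we push, so Theorem 4.2 still applies. ∎

### 5.3 Dependence on the System Constants

**Theorem 5.3 (Hardness).** *Suppose that, under Assumptions 1 and 2 with $B$ known and diagonal, an $\varepsilon$-predictor can be learned and evaluated in time $\exp((\kappa\Gamma)^{o(1)}\log^{O(1)}N)$. Then Boolean formulas of depth $O(\log s)$ on $s$ variables can be predicted with error $0.1$ from uniformly random examples in time $\exp(s^{o(1)})$.*

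The conclusion is false if subexponentially secure pseudorandom functions of logarithmic depth exist. The construction of [5] gives such functions under the subexponential decisional Diffie–Hellman assumption. The joint exponential dependence on $\kappa$ and $\Gamma$ is therefore necessary, up to the power.

## 6 Applications

**Corollary 6.1 (Recording one neuron).** *Let $B=I$, $\|A\|\le\rho<1$ and $y_t=h_t[1]+\zeta_t$. An $\varepsilon$-predictor can be learned in time $\exp(C(1-\rho)^{-6}\log^3N)$.*

This is Theorem 5.1 with $\kappa=C_\rho=1$. It holds for every connectivity graph and every pattern of biases.

**Corollary 6.2 (Bounded row sums).** *Let $B$ be unknown and satisfy Assumption 2. Suppose $\|A\|\le\rho$, $\max_i\sum_j|A_{ij}|\le\rho$ and $\max_i|d[i]|\le1$. For fixed $\rho<1$ and $\kappa$, an $\varepsilon$-predictor can be learned in time $\exp(O(\log^4N))$.*

Indeed, the largest expected absolute pre-activation $M_t$ at time $t$ satisfies $M_t\le\rho M_{t-1}+\kappa+1$. Assumption 3 therefore holds with $M=(\kappa+1)/(1-\rho)$.

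## 7 Related Work

Finite-sample results for nonlinear state equations [1, 2, 6, 7, 8, 9] assume that the state is observed. Truncation and Gaussian concentration of the state are taken from [1, 2]; Miller and Hardt [10] also approximate stable RNNs by truncated ones. Our insistence on errors proportional to the noise level follows [1], although we do not use its gradient analysis. For linear systems with hidden state, see [11, 12].

Closest to our problem, Sedghi and Anandkumar [3] learn input-output RNNs with polynomial activations and full-rank weight matrices. They obtain polynomial time and recover the weights. We use more time, but cover ReLU networks whose weights cannot be recovered. Allen-Zhu and Li [13] analyze overparameterized RNNs on targets that are sums of smooth functions of individual inputs. Albertini and Sontag [14] prove identifiability of generic recurrent networks from their exact input-output map. For feedforward networks, conditioning assumptions were recently removed for one hidden layer with positive output weights [15, 16].

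Several tools are borrowed. Gaussian reweighting is the classical Cameron–Martin formula. Locating kinks and peeling layers is standard in network extraction with chosen queries [17, 18], where large inputs carry no statistical cost. Derivative tensors are used in [19], and several derivative orders are combined in [20]. Our direction search is a variant of Jennrich's method (see [21]). The alarm in the hardness proof adapts a device of Daniely and Vardi [22]. To our knowledge, restoring plans and the resulting guarantees are new.

## 8 Conclusions

Stable, fully excited ReLU RNNs can be learned from one scalar output in quasi-polynomial time, with no observability condition. Several questions remain. We do not know whether polynomial time is possible for fixed $\kappa$ and $\Gamma$; Theorem 5.3 does not exclude it. We handle unknown $B$ and arbitrary saturation separately, but not together. Finally, our predictor is not itself an RNN, and our model has no process noise.

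## References

[1] Y. Sattar, S. Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. arXiv:2002.08538.

[2] S. Oymak. Stochastic gradient descent learns state equations with nonlinear activations. COLT 2019.

[3] H. Sedghi, A. Anandkumar. Training input-output recurrent neural networks through spectral methods. arXiv:1603.00954.

[4] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.

[5] M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. J. ACM, 2004.

[6] S. Bahmani, J. Romberg. Convex programming for estimation in nonlinear recurrent models. arXiv:1908.09915.

[7] D. Foster, A. Rakhlin, T. Sarkar. Learning nonlinear dynamical systems from a single trajectory. L4DC 2020.

[8] S. Kowshik, D. Nagaraj, P. Jain, P. Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. NeurIPS 2021.

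[9] S. Wang, H. Tyagi. Learning switched non-linear dynamical systems from a single trajectory. arXiv:2607.23502.

[10] J. Miller, M. Hardt. Stable recurrent models. ICLR 2019.

[11] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.

[12] S. Oymak, N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. ACC 2019.

[13] Z. Allen-Zhu, Y. Li. Can SGD learn recurrent neural networks with provable generalization? NeurIPS 2019.

[14] F. Albertini, E. Sontag. For neural networks, function determines form. Neural Networks, 1993.

[15] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[16] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[17] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML 2020.

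[18] N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO 2020.

[19] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

[20] P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS 2021.

[21] A. Vijayaraghavan. Efficient tensor decomposition. arXiv:2007.15589.

[22] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.

## A Proofs of the Main Results

All parameter choices below satisfy $L\le N^2$, $R\le N^5$ and $\log(1/\eta_1)\le N^6$ once $N_0$ is large. Factors of these quantities can therefore be absorbed into $N^C$ without circularity.

### A.1 Proof of Lemma 2.1

(a) Suppose first that the gates have entries in $\{0,1\}$. Since $B$ is onto, we can choose inputs for which the trajectory from $0$ has pre-activations $\pm1$ with these activation patterns. Near $0$, the map $a\mapsto h_j(a)$ is then affine with Jacobian $S_jA\cdots S_1A$, and Assumption 1 bounds its norm. The product is linear in each gate, so the general case follows by convexity.

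(b) For any $x,x'$ there is a gate $S$ with $\phi(x)-\phi(x')=S(x-x')$. Unroll the difference of the two runs and apply (a).

(c) The same identity holds for gated activations, which gives the first claim. These activations vanish at $0$, so each step has the form $h\mapsto S(Ah+Bu+d)$. Unrolling bounds each state in $L^q$ by $C_\rho$ times the initial norm plus $\Gamma\|Bu+d\|_{L^q}$. ∎

### A.2 Proof of Theorem 3.1

Give each query $n_b$ new consecutive blocks of $H$ steps. In a block ending at time $t$, set $u^k=u_{t-k+1}$ and
$$\Lambda=\exp\Big(\sum_k\big(\langle v^k,u^k\rangle-\tfrac12\|v^k\|^2\big)\Big).$$
Return the average of $y_t\Lambda$ over the blocks.

Let $y'_t=c^\top h^1+\zeta_t$ be the output obtained by starting the block from zero. Assumption 1 gives $|y_t-y_t'|\le\|c\|C_\rho\rho^H\|h_{t-H}\|$. Conditionally on the past, $\Lambda$ has mean one. Hence $\mathbb E[|y_t-y'_t|\Lambda]\le N^C\rho^H$.

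Conditionally on the data used for earlier queries, the variables $y'_t\Lambda$ are i.i.d. By Gaussian change of measure, their mean is $\mathbb E[c^\top h^1(v)]$. Since $\mathbb E\Lambda^4\le e^{6\mathcal E}$, their second moment is at most
$$\|c^\top h^1\|_{L^4}^2\|\Lambda\|_{L^4}^2+\sigma^2\mathbb E\Lambda^2\le N^Ce^{3\mathcal E}.$$
The expected error of one answer is thus at most $N^C(\rho^H+e^{3\mathcal E/2}/\sqrt{n_b})$. This is at most $\eta\delta/(2J)$ for the stated $H$ and $n_b=N^Ce^{3\mathcal E}J^2/\eta^2$. Markov's inequality and a union bound finish the proof. ∎

### A.3 Proof of Theorem 4.2

Let $\Delta^k=m^k(v)-m^k(0)$. By definition, $Bv^k=-\theta\,\mathbb E\Delta^k[i]\,e_i+r^k$ with $\|r^k\|\le r$. Therefore
$$g^k(v)-g^k(0)=(I-\theta e_ie_i^\top)\Delta^k+\pi^k,\qquad\pi^k=\theta(\Delta^k[i]-\mathbb E\Delta^k[i])e_i+r^k.$$
The function $\Delta^k[i]$ is $2\nu$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb E\|\pi^k\|\le2\nu+r$.

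For some random gate $S_k$,
$$\Delta^{k-1}=AS_k(I-\theta e_ie_i^\top)\Delta^k+AS_k\pi^k,$$
and $S_k(I-\theta e_ie_i^\top)$ is again a gate. Since $\Delta^L=0$, Lemma 2.1(a) gives the pointwise bound
$$\|\Delta^k\|\le C_\rho\sum_{j>k}\rho^{j-k}\|\pi^j\|.$$
Taking expectations proves the first claim. The second follows from Definition 4.1. ∎

### A.4 Proof of Lemma 4.3

If $g'$ is a $\nu$-Lipschitz function of a standard Gaussian vector with mean at most $-R$, Gaussian concentration gives
$$\mathbb E\phi(g')^2\le\int_0^\infty2t\,e^{-(t+R)^2/(2\nu^2)}dt\le\omega^2.\tag{A.1}$$
Define
$$\psi(j)=\mathbb E\phi(g+jR),\qquad\tilde\psi(j)=\mathbb E\phi(-g-jR)=\psi(j)-(x+j)R.$$
Both are convex and nonnegative. By (A.1), $\psi(j)\le\omega$ when $x+j\le-1$, and $\tilde\psi(j)\le\omega$ when $x+j\ge1$. Hence, for $j,j+1\in I$,
$$x+j+1\le-1\ \Rightarrow\ \|\partial G(j)\|\le3\eta,\qquad x+j\ge1\ \Rightarrow\ \|\partial G(j)-Rw\|\le3\eta.\tag{A.2}$$

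(a) If $R\|w\|\le6\eta$, then $\|\partial G(-1)\|\le8\eta$ and DOWN stops at once. Otherwise $x_0<4$. Let $j^*$ be the largest integer $j\le0$ with $x+j\le-1$. Then
$$j^*-1\ge\min(0,-x)-3\ge\min(0,x_0-x)-7,$$
so $j^*-1,\dots,0$ all lie in $I$. By (A.2), the walk stops at $j^*$ or earlier.

At the stopping index $j$, we have $\|w\|(\psi(j)-\psi(j-1))\le10\eta$. With $l=\lceil|x|\rceil+1$, convexity gives
$$\psi(j)\le\psi(j-l)+l(\psi(j)-\psi(j-1)).$$
Thus $\|w\|\psi(j)\le(1+10l)\eta$. The returned value is within $2\eta$ of $w(\psi(0)-\psi(j))$, which proves (a).

(b) Let $j^*$ be the smallest integer $j\ge0$ with $x+j\ge1$. Then
$$j^*+1\le\max(0,-x)+3\le\max(0,x_0-x)+7.$$
By (A.2), the walk stays in $I$ and stops at some $j\le j^*$. There $\|w\|(\tilde\psi(j)-\tilde\psi(j+1))\le11\eta$, so convexity gives $\|w\|\tilde\psi(j)\le(1+11l)\eta$. The returned value is within $(2+3j)\eta$ of $w(\tilde\psi(0)-\tilde\psi(j))$, and $j\le|x|+2$. ∎

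### A.5 Proof of Lemma 4.4

Write $\Psi$ for the composition of the maps $\Psi_k(\cdot,u^k)$. For any states $a^{L+1},\dots,a^1$, telescoping gives
$$|\Psi(F_{L+1}(a^{L+1}))-c^\top a^1|\le\sum_{k\le L}N^{k-1}\|\Psi_k(F_{k+1}(a^{k+1}),u^k)-F_k(a^k)\|.$$
Let $\tilde h(a)$ be the level-one state of the gated network started from $a$ at level $L+1$, and let $\bar h=\mathbb Eh^{L+1}$. Apply the inequality to the true states, to the gated states started from $h^{L+1}$, and to the gated states started from $\bar h$. By (4.1), (4.2) and Lemma 2.1(c), the right side has $L^2$ norm at most $N^C\sum_kN^k\alpha_k$ in each case. This bounds the first, second and fourth gaps in the chain
$$c^\top h^1,\quad\Psi(F_{L+1}(h^{L+1})),\quad c^\top\tilde h(h^{L+1}),\quad c^\top\tilde h(\bar h),\quad\Psi(F_{L+1}(\bar h)),\quad\hat f.$$
The third gap is at most $N^C\rho^L$ by Lemma 2.1(c). The fifth is at most $N^L\alpha_{L+1}$, since $F_{L+1}$ is affine. Finally, for $t\ge L$, couple $h_t$ and $h^1$ through their last $L$ inputs. Lemma 2.1(c) gives $\|c^\top h_t-c^\top h^1\|_{L^2}\le N^C\rho^L$. ∎

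### A.6 Proof of Theorem 5.1

Set $\eta_{k+1}=N^{C_1}\eta_k$ and $\eta_1=N^{-C_2L}$, where $C_1$ and then $C_2$ are large constants. Let
$$R=2\nu\sqrt{\log(2\nu N^{2L}/\eta_1)},\qquad\text{so that}\qquad N^{2L}\omega=\eta_1.$$
We construct affine readouts $F_k(h)=W_kh+f_k$ with $\|W_k\|\le N^{2k}$, and procedures $Q_k$ with the following property.

> $(\ast)$ For every $7R$-restoring plan $v$ that vanishes at levels below $k$ and whose vectors lie in the row space of $B$, $Q_k(v)$ is within $\eta_k$ of $\mathbb EF_k(h^k(v))$.

By Theorem 4.2, such a plan has $\|v^k\|\le\|Bv^k\|\le16\Gamma R$. Its energy is at most $\mathcal E=L(16\Gamma R)^2$. For $F_1(h)=c^\top h$, Theorem 3.1 therefore supplies $Q_1$. We work on the event that all its answers are accurate, and abort if the energy or query budget is exceeded.

Suppose $Q_k$ is given, and let $w_i$ be the columns of $W_k$. Let $z$ be a plan as in $(\ast)$ that also vanishes at level $k$. Define $G_{i,z}(j)$ as the answer of $Q_k$ on the plan obtained from $z$ by placing $jRB^+e_i$ at level $k$. Within that level, this moves only neuron $i$. Put
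$$g=g^k(z)[i],\qquad x=\mu^k(z)[i]/R,\qquad x_0=\mu^k(0)[i]/R.$$
For $j\in I$ the new plan is $7R$-restoring. Hence $G_{i,z}$ satisfies the hypothesis of Lemma 4.3 with $w=w_i$ and $\eta=\eta_k$. Lemma 2.1(c) and Theorem 4.2 give $|x|\le N^C$.

**• Classifying the neurons:** Call neuron $i$

- *on* if $\|\partial G_{i,0}(-3)\|>3\eta_k$;
- *nonlinear* if it is not on and $\|\partial G_{i,0}(2)\|>3\eta_k$;
- *off* otherwise.

Let $\mathcal O$ and $\mathcal V$ be the sets of on and nonlinear neurons. Say that $i$ is *faint* if $R\|w_i\|\le6\eta_k$. Applying (A.2) with $x=x_0$ shows the following.

1. If $i\in\mathcal O$, then $x_0>1$.
2. If $i\in\mathcal V$, then $x_0>-4$.
3. If $i\notin\mathcal O$, then $x_0<4$ or $i$ is faint.
4. If $i$ is off, then $x_0<-1$ or $i$ is faint.

For $i\in\mathcal O\cup\mathcal V$, set $\hat w_i=\partial G_{i,0}(5)/R$. By (A.2), $R\|\hat w_i-w_i\|\le3\eta_k$. Write $\hat w_i=\lambda_io_i$ with $\lambda_i\ge0$ and $\|o_i\|=1$.

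**• The next readout:** With $m=Ah+d$, define
$$F_{k+1}(h)=\Big(f_k+\sum_{i\in\mathcal O}w_i\,m[i],\ \ (\lambda_i\,m[i])_{i\in\mathcal V}\Big).$$
Then $\|W_{k+1}\|\le(2\|W_k\|+1)\|A\|\le N^{2k+2}$.

Given $z$, facts 1–3 allow us to run DOWN on $G_{i,z}$ for every $i\notin\mathcal O$, and UP for every $i\in\mathcal O\cup\mathcal V$. Call the results $D_i$ and $U_i$, and return
$$Q_{k+1}(z)=\Big(Q_k(z)-\sum_{i\in\mathcal O}U_i-\sum_{i\notin\mathcal O}D_i,\ \ \big(o_i^\top(D_i-U_i)\big)_{i\in\mathcal V}\Big).$$
We have $\mathbb E\phi(g)-\mathbb E\phi(-g)=\mu^k(z)[i]$ and $|o_i^\top w_i-\lambda_i|\le3\eta_k$. Lemma 4.3 therefore bounds the error by $N^C\eta_k$, which proves $(\ast)$ at level $k+1$. Each call to $Q_{k+1}$ makes at most $N^C$ calls to $Q_k$.

**• Finalizing the proof:** Let $\phi_k$ be the identity on $\mathcal O$, the ReLU on $\mathcal V$, and zero elsewhere. Writing the argument as $(x',(x_i)_{i\in\mathcal V})$, set
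$$\Psi_k(x,u)=x'+\sum_{i\in\mathcal O}\hat w_i\,b_i^\top u+\sum_{i\in\mathcal V}o_i\,\phi(\lambda_ib_i^\top u+x_i).$$
This map is $(1+\sqrt n)$-Lipschitz in $x$. Homogeneity of $\phi$ and the accuracy of $\hat w_i$ give (4.1) with $\alpha_k=N^C\eta_k$. The difference in (4.2) is, up to sign,
$$\sum_{i\in\mathcal O}w_i\phi(-g^k[i])+\sum_{i\text{ off}}w_i\phi(g^k[i]).$$
By facts 1 and 4 and (A.1), its $L^2$ norm is at most $N^C\eta_k$. Take $\hat x=Q_{L+1}(0)$. For $C_2$ large, Lemma 4.4 yields an $\varepsilon$-predictor.

The total number of calls to $Q_1$ is $J\le N^{CL}$, and
$$\mathcal E\le C\kappa^2\Gamma^4L^2\log N\le C\kappa^2\Gamma^6\log^3N.$$
Theorem 3.1 gives the stated cost. ∎

### A.7 Proof of Theorem 5.2

Rescale neuron $i$ by $\kappa/\|b_i\|$. This preserves the input-output map and replaces $(\kappa,C_\rho,M,N)$ by at most $(\kappa^2,\kappa C_\rho,\kappa M,N^2)$. We may thus assume that all rows of $B$ have the same known length $\beta\in[1,\kappa]$.

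Fix a large constant $C_0\ge6$ and then a large $C_3$. Set
$$\chi=M+\nu,\qquad\tau_k=N^{-C_0k},\qquad K=N^{C_3(\chi^2+L)},\qquad\eta_k=K^{-20(L+1-k)-30},$$
$$R=M+2\nu\sqrt{\log(2\nu N^{2L}/\eta_1)}.$$
Every neuron now has $|x_0|\le1$.

At level $k$ we will find a *frame*. This is a set $\mathcal V_k$ of neurons with vectors $\hat b_i,\hat w_i,a_i$ for $i\in\mathcal V_k$, such that $\|a_i\|\le2$ and, with $\xi_i=Ba_i-e_i$,
$$\lambda_i:=\|\hat w_i\|\ge\tau_k\quad(i\in\mathcal V_k),\qquad\|w_l\|\le2\tau_k\quad(l\notin\mathcal V_k),\tag{A.3}$$
$$\|\hat b_i-b_i\|,\quad\|\hat w_i-w_i\|,\quad\max_l\|w_l\|\,|\xi_i[l]|\ \le\ K^{17}\eta_k\ \le\ \tau_k.\tag{A.4}$$
As before, $w_l$ are the columns of $W_k$ and $o_i=\hat w_i/\lambda_i$. The next readout is $F_{k+1}(h)=(\lambda_i(Ah+d)[i])_{i\in\mathcal V_k}$, and again $\|W_k\|\le N^{2k}$.

Suppose frames have been found at all levels below $\ell$. Call a plan *valid* if:

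- it vanishes beyond level $\ell$, and $\|v^\ell\|\le6R$;
- for each $k<\ell$, either $v^k=0$ (in which case we set $t_k=0$), or $v^k=t_ka_i$ with $i\in\mathcal V_k$ and $t_k$ within $7R$ of the segment between $0$ and $\mu^k(0)[i]-\mu^k(v)[i]$.

**• Valid plans are small:** Let $v^\circ$ be obtained from a valid plan $v$ by replacing each $a_i$ with $B^+e_i$. We show, by downward induction on the level, that $v^\circ$ is $8\kappa R$-restoring. This is clear at level $\ell$.

Suppose it holds beyond level $k$. Theorem 4.2, applied to that part of $v^\circ$, gives $|t_j|\le\bar t:=18\kappa\Gamma R$ for $k<j<\ell$. Since $\|\xi_i\|\le3\kappa$, Lemma 2.1(b) gives $\|m^j(v)-m^j(v^\circ)\|\le3\kappa\Gamma\bar t$ for $j\ge k$.

Let $X_j=\|F_j(h^j(v))-F_j(h^j(v^\circ))\|$, so that $X_\ell=0$. For $k<j<\ell$, separate the neurons in $\mathcal V_j$, the remaining neurons, and the direct effect of $t_j\xi_i$. Using (A.3), (A.4) and $\|w_i\|\le2\lambda_i$, we obtain pointwise
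$$X_j\le2nX_{j+1}+2n\tau_j\cdot3\kappa\Gamma\bar t+n\tau_j\bar t.$$
Since $\tau_{j+1}=N^{-C_0}\tau_j$, it follows that $X_j\le14n\kappa\Gamma\tau_j\bar t$. For $i\in\mathcal V_k$, therefore,
$$|\mu^k(v)[i]-\mu^k(v^\circ)[i]|\le\mathbb EX_{k+1}/\tau_k\le252\,n\kappa^2\Gamma^2N^{-C_0}R\le R.$$
So $v^\circ$ is $8R$-restoring at level $k$, which completes the induction. In particular, all $|t_k|\le\bar t$, and valid plans have energy at most $\mathcal E=L(2\bar t)^2$.

**• Evaluating the readouts:** We claim that for each $k\le\ell$ there is a procedure $Q_k$ with error $\eta_k$ on valid plans that vanish below level $k$. Theorem 3.1 gives $Q_1$.

Given $Q_k$ with $k<\ell$, and $i\in\mathcal V_k$, define $G_{i,z}$ as in §A.6, using $a_i$ in place of $B^+e_i$. For $j\in I$ the queried plan is valid. By (A.4), the hypotheses of both parts of Lemma 4.3 hold with $\eta=K^{18}\eta_k$, because $\eta_k+n\bar tK^{17}\eta_k\le\eta$. Hence
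$$Q_{k+1}(z)=\big(o_i^\top(D_i-U_i)\big)_{i\in\mathcal V_k}$$
has error at most $N^CK^{18}\eta_k\le\eta_{k+1}$.

**• Estimating derivatives:** It remains to find a frame at level $\ell\le L$. From now on write $\eta=\eta_\ell$. For $\|a\|\le6R$, the procedure $Q_\ell$ evaluates within $\eta$ the function
$$\mathcal G(a)=f_\ell+\sum_lw_l\,\mathbb E\phi(g^\ell[l]+b_l^\top a).$$
Let $q_l$ be the density of $g^\ell[l]$. It is a mixture of Gaussian densities of variance $\beta^2\ge1$. Fourier inversion gives $|q_l^{(j)}|\le\sqrt{j!}$. Since $\mathbb E\,g^\ell[l]^2\le\chi^2$, Jensen's inequality gives $q_l(0)\ge e^{-\chi^2/2}/(\kappa\sqrt{2\pi})$. Moreover,
$$\nabla^{j+2}\mathcal G(0)=\sum_l(-1)^jq_l^{(j)}(0)\;w_l\otimes b_l^{\otimes(j+2)}.$$

Let $P=\lceil200\chi^2\rceil$. We estimate these tensors for $0\le j\le P$ with error linear in $\eta$. For $\|a\|\le1/\kappa$, the function $t\mapsto\mathcal G(ta)$ is within $\eta$ of its Taylor polynomial of degree $D=\lceil N^7\rceil$ on $[-1,1]$. Interpolate the answers of $Q_\ell$ at the $D+1$ Chebyshev nodes. The Lebesgue constant is at most $D$, so each coordinate of the interpolant is within $2D\eta$ of the Taylor polynomial. By Markov's polynomial inequality, its $j$th derivative at $0$ has error at most $2D^{2j+1}\eta$. Polarization then gives all the tensors within $N^{C\chi^2}\eta$, using $N^{C\chi^2}$ queries.

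**• Separating the neurons:** By Chebyshev's inequality, the average of $q_l$ is at least $3/(16\chi)$ on $|t|\le2\chi$, and at most $1/(16\chi)$ on $2\chi<|t|\le4\chi$. Hence $|q_l(t)-q_l(0)|\ge1/(16\chi)$ for some $|t|\le4\chi$. The Taylor remainder of order $P$ at that point is at most $(4\chi)^{P+1}/\sqrt{(P+1)!}\le1/(32\chi)$. Therefore
$$\max_{1\le j\le P}|q_l^{(j)}(0)|\ge e^{-4\chi}/(32\chi).\tag{A.5}$$

Draw independent tensors $Z_j$ of order $j$ with standard Gaussian entries, and put
$$r_l=\sum_{j=1}^P(-1)^j\frac{q_l^{(j)}(0)}{q_l(0)}\langle Z_j,b_l^{\otimes j}\rangle.$$
By Assumption 2, $b_i^{\otimes j}$ is at distance at least $1$ from the span of $b_l^{\otimes j}$ for $l\ne i$. So $r_i-r_l$ is Gaussian with standard deviation at least the right side of (A.5). With probability at least $1-\delta/(2L)$, all $|r_l|\le K$ and all $|r_i-r_l|\ge1/K$ for $i\ne l$.

Contracting the estimated tensors with the $Z_j$ gives estimates $\hat{\mathcal M}_0,\hat{\mathcal M}_1$ of the linear maps
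$$\mathcal M_0(a)=\sum_lq_l(0)(b_l^\top a)\,w_lb_l^\top,\qquad\mathcal M_1(a)=\sum_lr_l\,q_l(0)(b_l^\top a)\,w_lb_l^\top.$$
For $C_3$ large, their Frobenius errors are at most $K\eta$ on the unit ball, and $\|\mathcal M_0(a)\|_F\le K$ there. Also $q_l(0)\ge1/K$, $\tau_\ell\ge1/K$ and $\|w_l\|\le K$.

**• Finding the frame:** For each $r$ in a grid of spacing $\eta$ on $[-K,K]$, consider the convex set
$$\mathcal C_r=\{a:\ \|a\|\le1,\ \|\hat{\mathcal M}_1(a)-r\hat{\mathcal M}_0(a)\|_F\le3K^2\eta\}.$$
If $r$ is the grid point nearest $r_i$, then $B^+e_i\in\mathcal C_r$.

Conversely, take any $r$, let $r_i$ be the value nearest to it, and let $a\in\mathcal C_r$. The true residual $\|\mathcal M_1(a)-r\mathcal M_0(a)\|_F$ is at most $5K^2\eta$. Assumption 2 gives $\|\sum_lx_lb_l^\top\|_F\ge\max_l\|x_l\|$ for all vectors $x_l$, and $|r_l-r|\ge1/(2K)$ for $l\ne i$. Consequently,
$$\|w_l\|\,|b_l^\top a|\le10K^4\eta\quad(l\ne i),\qquad\|\hat{\mathcal M}_0(a)-q_i(0)(b_i^\top a)w_ib_i^\top\|_F\le K^7\eta.\tag{A.6}$$

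For each $r$, proceed as follows.

1. Maximize the largest absolute entry of $\hat{\mathcal M}_0(a)$ over $\mathcal C_r$, by solving one convex program per entry to accuracy $\eta$. Discard $r$ if the value is below $K^{-4}$.
2. Rescale the row containing that entry to length $\beta$, and call it $\hat b$.
3. Discard $r$ if $|\hat b^\top a|<1/2$. Otherwise divide $a$ by $\hat b^\top a$.

By (A.6), every survivor has $\hat b$ within $K^{13}\eta$ of $\pm b_i$, and $\|w_i\|\ge K^{-7}$. Also $\|a\|\le2$.

Every neuron with $\|w_i\|\ge\tau_\ell$ has a survivor. Indeed, the largest entry of $q_i(0)w_ib_i^\top$ is then at least $K^{-3}$ in magnitude. At the grid point nearest $r_i$, comparison with $B^+e_i$ shows that the maximizer has $|b_i^\top a|\ge1-3K^{10}\eta$, so it passes both tests. Distinct rows of $B$ are at distance at least $1$ even up to sign, so we can keep exactly one survivor per neuron found.

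To fix the sign, estimate $\mathcal G(3Ra)-\mathcal G(2Ra)$ for both $a$ and $-a$. Since $|x_0|\le1$, (A.1) and (A.6) show that the estimate is within $RK^{17}\eta$ of $Rw_i$ for the correct sign, and of $0$ for the other. Choose the sign giving the larger norm, orient $(\hat b,a)$ accordingly, and let $\hat w_i$ be that estimate divided by $R$. Retain the neurons with $\|\hat w_i\|\ge\tau_\ell$. This gives (A.3) and (A.4) at level $\ell$.

**• Finalizing the proof:** Let $\phi_k$ be the ReLU on $\mathcal V_k$ and zero elsewhere. Set $\hat f_k=Q_k(0)-\sum_{i\in\mathcal V_k}D_i$, with the walks run at $z=0$. By (A.3) and Lemma 4.3, $\|\hat f_k-f_k\|\le N^C\tau_k$. Define
$$\Psi_k(x,u)=\hat f_k+\sum_{i\in\mathcal V_k}o_i\,\phi(\lambda_i\hat b_i^\top u+x_i),\qquad\hat x=Q_{L+1}(0).$$
By (A.3) and (A.4), the hypotheses of Lemma 4.4 hold with $\alpha_k=N^C\tau_k$, where $C$ does not depend on $C_0$. A large $C_0$ therefore gives an $\varepsilon$-predictor.

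The number of queries is at most $K^C$. The running time is polynomial in $1/\eta_1$ and $e^{\mathcal E}$, and $\mathcal E\le(2\kappa\Gamma M)^C\log^4N$. The data and the random tensors each fail with probability at most $\delta/2$. ∎

### A.8 Proof of Theorem 5.3

Write the formula $f:\{0,1\}^s\to\{0,1\}$ as a complete binary tree of NOR gates, of depth $D=O(\log s)$ with $D\ge2$, whose leaves are literals. Put $\kappa=1700s^2$. We build a layered network in which each layer reads the preceding layer one time step later. Below, $\xi$ denotes the private standard Gaussian input of the neuron being defined.

- Layer $0$ has neurons $a_i=\phi(\kappa u[i]+\kappa s)$ for $i\le s$.
- Layer $1$ has literals $\ell_i^\pm=\phi(\pm(a_i-\kappa s)+\xi)$.
- Layers $2,\dots,D+1$ contain the NOR gates. A gate with children $\ell,\ell'$ is $\phi(5s-2\ell-2\ell'+\xi)$.
- Layer $2$ also contains alarms $\phi(15s-\ell_i^+-\ell_i^-+\xi)$.
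- Each of layers $3,\dots,D+1$ contains a relay $\phi(2\gamma-s+\xi)$. Here $\gamma$ is the sum of the alarms for the first relay, and the preceding relay otherwise.
- The output is $\phi(\mathrm{root}-\mathrm{relay}-s+\xi)$, where the relay is the last one. There is no output noise.

The matrix $B$ is diagonal with entries $1$ and $\kappa$, and does not depend on $f$. Every row of $A$ has absolute sum at most $4$, except for one row with sum $2s$. Paths have length at most $D+2$. So Assumption 1 holds with $\rho=1/2$ and $C_\rho=s^{O(1)}$, and $N=s^{O(1)}$ for $\varepsilon=1$ and constant $\delta$.

Over a trajectory of length at most $2^s$, all inputs have magnitude at most $s$ with probability $1-o(1)$. Work on this event, and let $x_i=\mathbf 1\{u[i]>0\}$.

If all $|\kappa u[i]|\ge5s$, each literal and each gate is exactly $0$ when false and at least $4s$ when true. The root then equals $f(x)(5s+\xi_{\rm root})$. If instead some $|\kappa u[i]|<5s$, its alarm and all the relays are at least $7s$. The root is at most $6s$, so the output is $0$. In both cases the output equals
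$$\phi\big(f(x)(5s+\xi_{\rm root})-\mathrm{relay}-s+\xi\big),$$
and the relay is a function of the inputs that does not depend on $f$.

We can thus simulate the trajectory from uniform examples $(x,f(x))$, by drawing Gaussian inputs with the signs prescribed by $x$. The initial transient depends on $f$ only through the bit $f(0)$. We try both values and select between the resulting predictors on fresh examples.

Finally, with probability at least $0.99$ all $|\kappa u[i]|\ge17s$, and then the relay is $0$. In that case the output is $0$ if $f(x)=0$ and at least $2s$ if $f(x)=1$. To predict $f$ at a new point, embed the point in a simulated input sequence and threshold the learned predictor at $s$. The error probability is at most $0.01+s^{-2}+o(1)$. Since $\kappa,\Gamma,N=s^{O(1)}$, the running time is $\exp(s^{o(1)})$. ∎
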